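\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\K}{\mathscr K}
\newcommand{\uref}{u_{\mathrm{ref}}}

\title{Minimal Order of Time-Invariant Tracking Controllers for the Kuramoto--Sivashinsky Equation with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of controller states needed for uniform exponential tracking is studied for the periodic Kuramoto--Sivashinsky equation with a known constant input delay $D$. The references form a compact invariant subset of the global attractor. Controllers read the current plant and reference states and are time invariant, locally Lipschitz, and differentiable at zero error. A dichotomy is proved for this class. If the family contains no equilibrium with an eigenvalue of positive real part, then, for every $D$, a memoryless linear gain scheduled by the reference achieves local tracking, and two controller states achieve global tracking. This holds however chaotic the references are. If the family contains such an equilibrium, the least number of states grows linearly as $D\to\infty$, for both local and global tracking. The lower bound allows arbitrary distributed actuation. The constructions use finitely many Fourier actuators, whose number may depend on $D$, and never access the input history. In particular, the infinite-dimensional predictor used to track the whole attractor can be replaced by $O(D)$ scalar differential equations, and this order is optimal when the period exceeds $2\pi$.
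\end{abstract}

\section{Introduction}

An actuator delay forces a controller to issue commands before the effect of its earlier commands can be observed. Predictor feedback handles this difficulty by storing the input over one delay interval and integrating the plant model forward. It is available for reaction--diffusion equations \cite{krstic,katz}, abstract parabolic systems \cite{djebour}, nonautonomous linear parabolic equations \cite{kunisch}, and the linear Kuramoto--Sivashinsky (KS) equation \cite{guzman}.

For the nonlinear KS equation, delay-free semiglobal stabilization to trajectories was obtained in \cite{rodrigues}. Ciss\'e \cite{cisse} recently proved that a nonlinear predictor yields global exponential tracking under any constant delay, uniformly over the complete trajectories in the global attractor. That controller keeps the whole delay line in memory and solves a KS equation at every instant. The simulations in \cite{cisse} show a nominal gain failing when the predictor is removed. They leave open how much of this memory is necessary, and whether turbulence is the reason for it.

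Published results on feedback without a predictor mainly concern equilibria of linear systems. The equation $\dot y=\lambda y+ky(t-D)$ cannot be stabilized by a constant $k$ when $\lambda D\ge1$; see \cite[Section~3]{kunisch} for a discussion in the parabolic context. Related limitations for finite-dimensional plants appear in \cite{michiels,balogh}, and limits on robustness to an unknown delay appear in \cite{middleton}. Small static gains accommodate any known delay in the absence of exponential instability \cite{lin}, and periodically switched gains can accommodate unstable plants \cite{insperger}. These results do not settle the tracking problem. The references may have positive Lyapunov exponents, and the plant has infinitely many stable modes in which a feedback can store information.

The question addressed here is how many internal states a time-invariant controller needs to obtain the tracking estimate of \cite{cisse}. The delay is constant and known, the full state is measured, and the references fill a compact invariant set $\K$. Controllers are locally Lipschitz and differentiable at zero error. Theorem~\ref{thm:main} shows that the growth of the minimal order is decided by the equilibria in $\K$ alone:
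\begin{center}
\begin{tabular}{l|c|c}
 & local tracking & global tracking\\ \hline
no linearly unstable equilibrium in $\K$, any $D$ & $0$ & at most $2$\\
a linearly unstable equilibrium in $\K$, $D\to\infty$ & $\asymp D$ & $\asymp D$
\end{tabular}
\end{center}

The proof has four parts. First, a spectral decoupling transfers a scalar compensator of order $O(D)$ to all references simultaneously. Second, the motion of the reference is used to write samples of the error into stable modes of the plant and to read them back. This gives a memoryless gain for every delay. Third, two additional states turn any local controller into a global one. Fourth, a trace estimate is proved for delay equations whose characteristic determinant has no unstable zero. Its constant is independent of the rank and size of the feedback, which leads to a linear lower bound for arbitrary actuation.

Several classical ideas enter the argument. The decoupling is in the spirit of Floquet bundles \cite{chow}. The scalar design combines small gains \cite{lin} with the logarithmic interpolation used in strong stabilization \cite{vidyasagar}. The globalization combines act-and-wait control \cite{insperger} with the uniting of local and global controllers \cite{teel}. The trace estimate is inspired by the potential-theoretic approach to value distribution \cite{eremenko}, and it is applied through Tur\'an's power sum theorem.

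Section~\ref{sec:problem} specifies the controller class. Section~\ref{sec:design} contains the three constructions. Section~\ref{sec:lower} proves the lower bound and the main theorem. Section~\ref{sec:conclusion} records the remaining questions.

\subsection*{Notation}
Let $H$ be the space of real zero-mean functions in $L^2(\mathbb R/L\mathbb Z)$, with norm $\|\cdot\|$, and let $V=H^2_{\rm per}\cap H$. The span of the sines and cosines with wavenumbers $q_k=2\pi k/L$, $1\le k\le N$, is $H_N$, and $P_N$ is the orthogonal projection onto it. Set $a_k=q_k^4-q_k^2$. A hat denotes the Laplace transform. Spaces are complexified in spectral statements, zeros and eigenvalues are counted with algebraic multiplicity, and $C$ may change from line to line.

\section{Problem Formulation}\label{sec:problem}

\subsection{Delayed Model and Reference Families}
Write $\mathcal A=-\partial_x^4-\partial_x^2$ and $\mathcal N(u)=-uu_x$. The plant is
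\begin{equation}\label{eq:plant}
\dot u(t)=\mathcal Au(t)+\mathcal N(u(t))+U(t-D),\qquad U(t)\in H,\quad D>0.
\end{equation}
The Fourier actuation of \cite{cisse} corresponds to $U(t)\in H_N$.

Let $S_t$ be the uncontrolled semiflow. The following facts are standard \cite{collet,goodman,temam}. Each $S_t$ is Lipschitz on bounded subsets of $H$. There is a compact forward invariant set $\mathscr B$ that absorbs bounded sets. The global attractor $\mathscr A\subset\mathscr B$ is compact in $V$, and $S_t$ restricts to a continuous two-sided flow on it.

A \emph{reference family} is a nonempty compact set $\K\subset\mathscr A$ with $S_t\K=\K$ for all $t$. Its references are $\uref(t)=S_t\phi$, $\phi\in\K$. The family is invariant under time shifts, so the initial time is taken to be zero. The error $w=u-\uref$ satisfies
\begin{equation}\label{eq:error}
\dot w=\mathcal Aw+\mathcal L(\uref(t))w+\mathcal N(w)+U(t-D),
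\qquad \mathcal L(\phi)w=-(\phi w)_x .
\end{equation}
Since $\langle\mathcal N(w),w\rangle=0$, one has, uniformly on $\mathscr A$,
\begin{equation}\label{eq:energy}
\|\mathcal L(\phi)w\|\le C\|w_x\|,\qquad
\|\mathcal N(w)\|_{V'}\le C\|w\|^2,\qquad
\frac{d}{dt}\|w\|\le C\|w\|+\|U(t-D)\|.
\end{equation}
For an equilibrium $\phi$, let $\alpha(\phi)$ be the largest real part of an eigenvalue of $\mathcal A+\mathcal L(\phi)$. The equilibrium is \emph{linearly unstable} if $\alpha(\phi)>0$.

\subsection{Controllers and Control Objective}
A \emph{controller of order} $r\ge0$ has the form
\begin{equation}\label{eq:controller}
\dot\xi=g(\uref(t),w,\xi),\qquad U=\kappa(\uref(t),w,\xi),\qquad \xi\in\mathbb R^r .
\end{equation}
The map $(g,\kappa):\K\times H\times\mathbb R^r\to\mathbb R^r\times H$ is continuous. As a function of $(w,\xi)$, it vanishes and is Fr\'echet differentiable at the origin, and it is Lipschitz on bounded sets, uniformly over $\K$. The controller is \emph{linear} if it is linear in $(w,\xi)$. Dependence on a preview of the reference is included, because $\uref(t)$ determines the entire reference.

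The closed-loop state is $Z=(w,z,\xi)\in H\times L^2((0,D);H)\times\mathbb R^r$, where $z(t,s)=U(t+s-D)$. Solutions are constructed by the method of steps. The controller achieves \emph{local tracking} if there are $M,\omega,\delta>0$ such that
\begin{equation}\label{eq:objective}
\|Z(t)\|\le Me^{-\omega t}\|Z(0)\|,\qquad t\ge0,
\end{equation}
for every reference in $\K$ and every initial state with $\|Z(0)\|\le\delta$. It achieves \emph{global tracking} if this holds for all initial states. The latter is the objective of \cite{cisse}, with the controller state included. The least orders achieving these objectives are denoted by $r_{\rm loc}(D,\K)$ and $r_{\rm glob}(D,\K)$.

The \emph{linearized loop} is obtained by deleting $\mathcal N(w)$ and replacing $(g,\kappa)$ by its derivative at the origin.

\begin{lemma}\label{lem:linearization}
A linear controller achieves local tracking if its linearized loop satisfies \eqref{eq:objective} uniformly over $\K$. Conversely, if a controller achieves local tracking, then its linearized loop at each equilibrium in $\K$ satisfies \eqref{eq:objective}.
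\end{lemma}

\begin{proof}
On a fixed interval $[0,T]$, \eqref{eq:energy} gives $\|Z(t)\|\le C\|Z(0)\|$ for small data. The difference between the nonlinear and linearized solutions solves the linearized loop with zero initial data. Its forcing consists of $\mathcal N(w)$, which is quadratic in $V'$, and the remainders of $g$ and $\kappa$. The linear energy estimate shows that the difference is $o(\|Z(0)\|)$ on $[0,T]$. This holds at each equilibrium, and uniformly over $\K$ for a linear controller.

For the first assertion, choose $T$ so that the linearized loop contracts by $1/4$. The nonlinear loop then contracts small data by $1/2$, and iteration applies. For the second, multiply the initial state by $\epsilon$, divide \eqref{eq:objective} by $\epsilon$, and let $\epsilon\to0$.
\end{proof}

\section{Feedback Design without a Predictor}\label{sec:design}

\subsection{Decoupling of the Linearized Tracking Dynamics}
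Given $n_0$, set $E_{n_0}=H_{n_0}$ and $E_k=H_k\ominus H_{k-1}$ for $k>n_0$. Let $\Pi_k$ be the orthogonal projection onto $E_k$, and let $\mathcal A_k=\mathcal A|_{E_k}$.

\begin{proposition}\label{prop:decoupling}
There are $n_0$, depending only on $L$, and continuous operator-valued maps $\Theta$ and $A_k$ on $\mathscr A$ such that $\|\Theta-I\|\le1/2$, $\|A_k-\mathcal A_k\|\le Ck$, and the following holds. If $\dot w=(\mathcal A+\mathcal L(\uref))w+f$ with $f\in L^2_{\rm loc}(H)$, then $v_k=\Pi_k\Theta(\uref)w$ satisfies
\begin{equation}\label{eq:blocks}
\dot v_k=A_k(\uref)v_k+\Pi_k\Theta(\uref)f,\qquad k\ge n_0 .
\end{equation}
For $k>n_0$, the propagator $\Phi_k$ of $A_k(\uref(t))$ on $E_k$ satisfies
\begin{equation}\label{eq:fast}
\|\Phi_k(t,s)\|\le e^{-\gamma_k(t-s)}\quad(t\ge s),\qquad \gamma_k\ge1,\quad\gamma_k\to\infty .
\end{equation}
\end{proposition}

\begin{proof}
For large $n_0$, one has $a_{n_0}=\max_{j\le n_0}a_j$ and $a_j-a_k\ge j^3(j-k)/C$ for $j>k\ge n_0$. Also $\|\mathcal L(\phi)\Pi_k\|\le Ck$. Given a continuous $X:\mathscr A\to\mathcal L(H)$ with $\sup\|X\|\le1/2$, define
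\[
B_k=\Pi_k(I+X)\mathcal L\Pi_k,\qquad
Y_{jk}=\Pi_j(I+X)\mathcal L\Pi_k-B_j\Pi_jX\Pi_k .
\]
Let $\widetilde X$ have zero diagonal blocks and
\[
\widetilde X_{jk}(\phi)=\int_0^{\pm\infty}e^{-s\mathcal A_j}Y_{jk}(S_s\phi)e^{s\mathcal A_k}\,ds,
\]
with the upper sign for $j<k$ and the lower sign for $j>k$. Since $\|Y_{jk}\|\le C\max(j,k)$,
\[
\|\widetilde X_{jk}\|\le\frac{C}{\max(j,k)^2|j-k|},\qquad
\|\widetilde X\|\le\Big(\sum_{j\ne k}\|\widetilde X_{jk}\|^2\Big)^{1/2}\le Cn_0^{-3/2}.
\]
The same computation bounds the Lipschitz constant of $X\mapsto\widetilde X$ by $Cn_0^{-3/2}$. For large $n_0$ there is a fixed point. Set $\Theta=I+X$ and $A_k=\mathcal A_k+B_k$.

Along a reference, $\dot X_{jk}=\mathcal A_jX_{jk}-X_{jk}\mathcal A_k-Y_{jk}$ for $j\ne k$. Hence $\dot\Theta_{jk}+\Theta_{jk}\mathcal A_k=A_j\Theta_{jk}-\Pi_j\Theta\mathcal L\Pi_k$ for all $j,k$. It follows that
\[
\frac{d}{dt}\Pi_j\Theta P_Nw=A_j\Pi_j\Theta P_Nw+\Pi_j\Theta\big(P_N\mathcal Lw-\mathcal LP_Nw+P_Nf\big).
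\]
As $w\in L^2_{\rm loc}(V)$, the limit $N\to\infty$ gives \eqref{eq:blocks}. Finally, \eqref{eq:fast} holds with $\gamma_k=a_k-Ck$ when $n_0$ is large.
\end{proof}

For $N\ge n_0$, the operator $P_N\Theta|_{H_N}$ is invertible. A virtual command $\widetilde U=(\widetilde U_k)_{n_0\le k\le N}$ is realized with Fourier actuators by
\begin{equation}\label{eq:virtual}
U(t)=\big(P_N\Theta(S_D\uref(t))|_{H_N}\big)^{-1}\widetilde U(t).
\end{equation}
For $t\ge D$, the forcing in \eqref{eq:blocks} is then $\widetilde U_k(t-D)$ for $k\le N$. The blocks $k>N$ are never read by the linear controllers below. By \eqref{eq:fast}, they decay exponentially whenever $U$ does.

Write $p=v_{n_0}\in\mathbb R^m$ with $m=2n_0$, and set $A=A_{n_0}$ and $\bar a=\max_{\mathscr A}\|A\|$. The propagator of $A(\uref(t))$ is $\Phi$. A superscript $\phi$ on a propagator indicates the reference with $\uref(0)=\phi$.

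\subsection{A Controller of Order Proportional to the Delay}

\begin{proposition}\label{prop:upper}
For every $D>0$, a linear controller with values in $H_{n_0}$ and order at most $m\big(4(\bar a+1)D+5\big)$ achieves local tracking on $\mathscr A$.
\end{proposition}

\begin{proof}
Set $\beta=\bar a+1$ and $\lambda=\beta D$. Let $n$ be the least even integer with $n+1\ge4(\lambda+1)$, and let $e_n(s)=\sum_{j\le n}(-s)^j/j!$. Since $e_n(\lambda)\ge e^{-\lambda}$,
\[
0<c:=\frac{(\lambda+1)^{n+1}}{e_n(\lambda)}\le(\lambda+1)^{n+1}e^\lambda\le\Big(\frac{n+1}{e}\Big)^{n+1}\le(n+1)! .
\]
Write $(s+1)^{n+1}-c\,e_n(s)=(s-\lambda)\pi_n(s)$, with $\pi_n$ monic of degree $n$. For $\Re s\ge0$, Taylor's formula gives
\[
\big|(s-\lambda)\pi_n(s)+ce^{-s}-(s+1)^{n+1}\big|=c\,|e^{-s}-e_n(s)|\le|s|^{n+1}<|s+1|^{n+1}.
\]
Thus the compensator $-c/\pi_n$ stabilizes $e^{-s}/(s-\lambda)$. After rescaling time, it provides an exponentially stable retarded system
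\begin{equation}\label{eq:scalarloop}
\dot y=\beta y+\sum_jc_j\eta_j(t-D),\qquad \dot\eta_i=\sum_jF_{ij}\eta_j+b_iy,\qquad 1\le i\le n .
\end{equation}

Set $\Psi(t,s)=e^{-\beta(t-s)}\Phi(t,s)$. With $\xi_i\in\mathbb R^m$, define
\[
\dot\xi_i=(A(\uref)-\beta)\xi_i+\sum_jF_{ij}\xi_j+b_ip,\qquad
\widetilde U_{n_0}(t)=\Psi(t+D,t)\sum_jc_j\xi_j(t).
\]
This has the form \eqref{eq:controller}, since $\Psi(t+D,t)$ is a continuous function of $\uref(t)$. Substitute $p=\Psi(t,0)y$ and $\xi_i=\Psi(t,0)\eta_i$ in the linearized loop. For $t\ge D$, every coordinate of $(y,\eta)$ solves \eqref{eq:scalarloop} and is therefore bounded by $C\|Z(0)\|$. Since $\|\Psi(t,0)\|\le e^{-t}$, the linearized loop is uniformly exponentially stable. Lemma~\ref{lem:linearization} concludes the proof.
\end{proof}

\subsection{Memoryless Compensation of an Arbitrary Delay}
A feedback with distributed memory is designed first. It is then reproduced by a static gain acting on stable modes. Set
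\[
\mu=\frac1{4D+4},\qquad \varepsilon=\frac\mu4,\qquad\omega=\frac\varepsilon2 .
\]

\begin{lemma}\label{lem:scalar}
Let $\beta_1>2\varepsilon$. There are a continuous map $b\mapsto G_b$ from $[2\varepsilon,\beta_1]$ to $L^1(0,\infty)$ with $G_{2\varepsilon}=0$, and constants $\eta_0,C>0$, with the following property. If $\beta:\mathbb R\to[2\varepsilon,\beta_1]$ is $\eta_0$-Lipschitz and $t_0\in\mathbb R$, then the solution of
\begin{equation}\label{eq:scalar}
\dot y(t)=\beta(t)y(t)-\mu y(t-D)+\int_0^\infty G_{\beta(t)}(\theta)\,y(t-2D-\theta)\,d\theta,\qquad t>t_0,
\end{equation}
with $y(t_0)=1$ and $y=0$ before $t_0$ satisfies $|y|\le C$.
\end{lemma}

\begin{proof}
Since $\mu De^{2\mu D}<1/2$, the equation $\lambda+\mu e^{-\lambda D}=b$ has a unique solution $\lambda=\lambda(b)\ge-2\mu$. It is continuous and increasing in $b$, and $\lambda_0:=\lambda(2\varepsilon)<0$. One has
\[
s-b+\mu e^{-sD}=(s-\lambda)f_b(s),\qquad f_b(s)=1-\mu\int_0^De^{-s\theta-\lambda(D-\theta)}\,d\theta .
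\]
By a Neumann series, $f_b$ and $1/f_b$ are transforms of finite measures depending continuously on $b$. Define
\[
g_b(t)=\frac{e^{-t}-\exp\big(\lambda t-(\lambda-\lambda_0)(t-2D)^+\big)}{t}.
\]
The map $b\mapsto g_b$ is continuous into $W^{1,1}(0,\infty)$. So is $b\mapsto o_b=\sum_{j\ge1}g_b^{*j}/j!$, and $1+\hat o_b=e^{\hat g_b}$.

On $[0,2D]$, $g_b$ equals $(e^{-t}-e^{\lambda t})/t$, whose transform is $\log\frac{s-\lambda}{s+1}$. Convolution is causal, so $o_b(t)+(\lambda+1)e^{-t}$ vanishes on $[0,2D]$. It vanishes identically when $b=2\varepsilon$. Applying $d/dt+1$ to this function gives
\[
(s+1)e^{\hat g_b(s)}=s-\lambda+e^{-2sD}\hat J_b(s),
\]
where $J_b\in L^1$ is continuous in $b$ and $J_{2\varepsilon}=0$. Set $\hat G_b=-f_b\hat J_b$. For constant $\beta=b$, the characteristic function of \eqref{eq:scalar} is then $(s+1)f_be^{\hat g_b}$. The fundamental solution $y_b$ is therefore the convolution of $e^{-t}$ with a finite measure depending continuously on $b$. The family $\{y_b\}$ is compact in $L^1$ and bounded in $L^\infty$.

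For variable $\beta$, fix $t$ and treat \eqref{eq:scalar} as a perturbation of the equation frozen at $b=\beta(t)$. If $\varpi$ is a bounded modulus of continuity of $b\mapsto(b,G_b)$, then
\[
|y(t)|\le\|y_b\|_\infty+\Big(\sup_{[t_0,t]}|y|\Big)\int_0^\infty|y_b(\theta)|\,\varpi(\eta_0\theta)\,d\theta .
\]
By compactness, the integral is at most $1/2$ for all $b$ when $\eta_0$ is small.
\end{proof}

The next lemma is where the motion of the reference is used. Let $L^1_\omega$ denote the space of $m\times m$ matrix functions integrable on $(0,\infty)$ with weight $e^{\omega\theta}$.

\begin{lemma}\label{lem:storage}
Let $\mathcal G:\K\to L^1_\omega$ be continuous and vanish at every equilibrium in $\K$. For every $\eta>0$, there are $N$ and continuous maps $M_k:\K\to\mathcal L(\mathbb R^m,E_k)$ and $C_k:\K\to\mathcal L(E_k,\mathbb R^m)$, $n_0<k\le N$, such that
\begin{equation}\label{eq:storage}
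\sup_{\phi\in\K}\int_0^\infty\Big\|\mathcal G(\phi,\theta)-\sum_kC_k(\phi)\Phi_k^\phi(0,-\theta)M_k(S_{-\theta}\phi)\Big\|e^{\omega\theta}\,d\theta<\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\K'$ be the set of nonequilibrium points of $\K$. It is open in $\K$ and invariant. Take continuous cutoffs $0\le\chi\le1$, compactly supported in $\K'$ and increasing to $1$ there. By Dini's theorem, $\mathcal G(\phi,\theta)\chi(S_{-\theta}\phi)$ converges to $\mathcal G$ in $C(\K;L^1_\omega)$. By density, it suffices to treat a kernel $\Gamma(\phi,\theta)\chi(S_{-\theta}\phi)$ with $\Gamma$ continuous and compactly supported on $\K\times\mathbb R$.

\emph{Local time functions.} Fix $h>0$. Each $\phi_0\in\K'$ has a neighborhood carrying a continuous function $\tau$ with $|\tau|<h$ and $\tau(S_t\phi)=\tau(\phi)+t$ for small $t$. Indeed, following \cite{whitney}, choose $t_1$ and a continuous $f$ with $f(S_{t_1}\phi_0)\ne f(\phi_0)$. The function $\tilde f(\phi)=\int_0^{t_1}f(S_t\phi)\,dt$ has a continuous nonzero derivative along the flow near $\phi_0$. The equation $\tilde f(S_{-\tau}\phi)=\tilde f(\phi_0)$ then defines $\tau$.

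Write $\chi=\sum_i\chi_i$ as a finite sum of nonnegative continuous functions, each compactly supported in such a neighborhood, with time function $\tau_i$. For fixed $\phi$, set
\[
\vartheta_i(\theta)=\theta+\tau_i(S_{-\theta}\phi)
\quad\text{on the closed set }\{\theta\ge0:S_{-\theta}\phi\in\operatorname{supp}\chi_i\}.
\]
This function is locally constant and differs from $\theta$ by less than $h$. Its values therefore form a finite or infinite sequence $\theta_1<\theta_2<\cdots$ without finite accumulation point. By uniform continuity, the kernel may be replaced by
\begin{equation}\label{eq:sampledkernel}
\sum_i\Gamma(\phi,\vartheta_i(\theta))\,\chi_i(S_{-\theta}\phi),
\end{equation}
with an error that tends to zero with $h$, uniformly in $\phi$.

\emph{Writing.} Assign disjoint infinite sets $I_{il}$ of indices $k>n_0$ to the pairs $(i,l)$, $1\le l\le m$. Choose unit vectors $e_k\in E_k$. For $k\in I_{il}$, define
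\[
M_k(\phi)p=\chi_i(\phi)\,p_l\,\Phi^\phi_k(0,-\tau_i(\phi))e_k .
\]
Then
\begin{equation}\label{eq:hold}
\Phi_k^\phi(0,-\theta)M_k(S_{-\theta}\phi)p=\chi_i(S_{-\theta}\phi)\,p_l\,\Phi_k^\phi(0,-\vartheta_i(\theta))e_k .
\end{equation}

\emph{Reading.} Fix $\phi$, $i$, and $l$. Set $m_j=\int_{\{\vartheta_i=\theta_j\}}\chi_i(S_{-\theta}\phi)e^{\omega\theta}\,d\theta$, and discard the indices with $m_j=0$. The sequences
\[
\big(\langle c,\Phi_k^\phi(0,-\theta_j)e_k\rangle\big)_j,\qquad k\in I_{il},\quad c\in E_k,
\]
span a dense subspace of $\ell^1$ with weights $m_j$. Otherwise, a nonzero bounded sequence $(\nu_j)$ would satisfy $\sum_jm_j\nu_j\Phi_k^\phi(0,-\theta_j)e_k=0$ for all $k\in I_{il}$. Let $j_0$ be its first nonzero index. Applying $\Phi_k^\phi(0,-\theta_{j_0})^{-1}$ and using \eqref{eq:fast} gives
\[
m_{j_0}|\nu_{j_0}|\le\|\nu\|_\infty\sum_{j>j_0}m_je^{-\gamma_k(\theta_j-\theta_{j_0})} .
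\]
The right side tends to zero as $k\to\infty$, by dominated convergence, which is a contradiction.

Comparing \eqref{eq:sampledkernel} with \eqref{eq:hold} entry by entry now gives, for each $\phi$, finitely many operators $C_k$ for which the integral in \eqref{eq:storage} is less than $\eta/2$. That integral is continuous in $\phi$ for fixed $(C_k)$ and convex in $(C_k)$. A finite partition of unity on $\K$ produces continuous maps $C_k$, finitely many of which are nonzero.
\end{proof}

\begin{proposition}\label{prop:static}
Suppose that $\K$ contains no linearly unstable equilibrium. For every $D>0$, there are $N$ and a continuous map $K:\K\to\mathcal L(H,H_N)$ such that $U(t)=K(\uref(t))w(t)$ achieves local tracking.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:scalar} with $\beta_1=2\varepsilon+\bar a+1$. For $T>0$, define
\[
\beta(\phi)=\max\Big\{2\varepsilon,\ \varepsilon+\frac1T\log\|\Phi^\phi(T,0)\|\Big\},\qquad\beta(t)=\beta(\uref(t)).
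\]
Then $\beta(t)$ is $2\bar a/T$-Lipschitz. At an equilibrium $\phi\in\K$, Proposition~\ref{prop:decoupling} shows that $\mathcal A+\mathcal L(\phi)$ is similar to $\bigoplus_kA_k(\phi)$. Thus $A(\phi)$ has no eigenvalue of positive real part, and its Schur form gives $\|e^{TA(\phi)}\|\le C(1+T)^m$ uniformly. Fix $T$ so large that $2\bar a/T\le\eta_0$ and $\beta=2\varepsilon$ at every equilibrium in $\K$.

Split $[s,t]$ along a grid of step $T$, use submultiplicativity, and average over the offset of the grid. This gives
\[
\log\|\Phi(t,s)\|\le\frac1T\int_s^t\log\|\Phi(t'+T,t')\|\,dt'+2\bar aT .
\]
Hence $\Psi(t,s)=e^{-\int_s^t\beta}\Phi(t,s)$ satisfies $\|\Psi(t,s)\|\le Ce^{-\varepsilon(t-s)}$ for $t\ge s$. The kernel
\[
\mathcal G(\phi,\theta)=G_{\beta(S_D\phi)}(\theta)\,\Psi^\phi(D,-D-\theta)
\]
therefore satisfies the hypotheses of Lemma~\ref{lem:storage}. Consider
\begin{equation}\label{eq:ideal}
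\dot p=A(\uref)p-\mu\Psi(t,t-D)p(t-D)+\int_0^\infty\mathcal G(\uref(t-D),\theta)\,p(t-2D-\theta)\,d\theta .
\end{equation}
The substitution $p=\Psi(t,t_0)y$ turns each coordinate into \eqref{eq:scalar}. The fundamental matrix of \eqref{eq:ideal} is thus bounded by $C_0e^{-\varepsilon(t-t_0)}$, uniformly over $\K$.

Apply Lemma~\ref{lem:storage} with $\eta=\omega e^{-2\omega D}/(2C_0)$, and set
\[
\widetilde U_{n_0}(t)=-\mu\Psi(t+D,t)p(t)+\sum_{n_0<k\le N}C_k(\uref(t))v_k(t),\qquad
\widetilde U_k(t)=M_k(S_D\uref(t))p(t).
\]
With \eqref{eq:virtual}, this defines $K$. In the linearized loop, for $t\ge D$ and $n_0<k\le N$,
\[
v_k(t)=\Phi_k(t,D)v_k(D)+\int_0^{t-D}\Phi_k(t,t-\theta)M_k(\uref(t-\theta))\,p(t-D-\theta)\,d\theta .
\]
For $t\ge2D$, the function $p\,\mathbf 1_{[2D,\infty)}$ consequently solves \eqref{eq:ideal} with two additional terms. One is generated by the solution on $[0,2D]$ and is bounded by $Ce^{-\omega t}\|Z(0)\|$. The other is the kernel error \eqref{eq:storage}. Variation of constants shows that $p^*(t)=\sup_{s\le t}e^{\omega s}|p(s)|$ satisfies
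\[
p^*(t)\le C\|Z(0)\|+\frac{C_0e^{2\omega D}\eta}{\varepsilon-\omega}\,p^*(t)=C\|Z(0)\|+\tfrac12p^*(t).
\]
Thus $p$ decays uniformly and exponentially. The same then holds for the blocks $n_0<k\le N$, for $U$, and for the remaining blocks. Lemma~\ref{lem:linearization} applies.
\end{proof}

\subsection{From Local to Global Tracking}

\begin{proposition}\label{prop:global}
If a controller of order $r$ achieves local tracking on $\K$, then a controller of order $r+2$ achieves global tracking on $\K$. If the first uses finitely many Fourier modes, so does the second.
\end{proposition}

\begin{proof}
\emph{Step 1: two properties of the plant.} Solutions of $\dot u=\mathcal Au+\mathcal N(u)+f$ satisfy
\begin{equation}\label{eq:dissipative}
\|u(t)\|\le e^{-3t}\|u(0)\|+C+\int_0^te^{-3(t-s)}\|f(s)\|\,ds .
\end{equation}
This follows from the gauge argument of \cite{collet,goodman}. Let $\psi$ have zero mean and $\psi_x=8(1-L\chi)$, where $\chi\ge0$ is smooth, has unit mass, and is supported in an interval of length at most $1/(4L)$. Translate $\psi$ and $\chi$ by $x\mapsto x+b(t)$, and set $v=u-\psi$ and $\dot b=(16L)^{-1}\int\psi_xv$. Since $\int\chi v^2\le(\int\chi v)^2+\|v_x\|^2/(4L)$,
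\[
\tfrac12\tfrac{d}{dt}\|v\|^2\le-\|v_{xx}\|^2+2\|v_x\|^2-4\|v\|^2+(C+\|f\|)\|v\|\le-3\|v\|^2+(C+\|f\|)\|v\| ,
\]
which gives \eqref{eq:dissipative}.

Next, let $u(t_0)\in\mathscr B$, and suppose that no input reaches the plant during $[t_0,t_0+D]$. Let $k\ge0$ have unit mass and support in $[t_0,t_0+h]$, with $h<D$. On that interval, issue the pulse
\begin{equation}\label{eq:pulse}
U(t)=-k(t)P_N\big(S_Du(t)-S_D\uref(t)\big).
\end{equation}
As $h\to0$, the difference in parentheses tends to $w(t_0+D)$, uniformly by compactness of $\mathscr B$. The solution stays bounded while the pulse acts, and $\|e^{t\mathcal A}\|_{V'\to H}\le Ct^{-1/2}$ for small $t$. Variation of constants thus gives $w(t_0+D+h)\to(I-P_N)w(t_0+D)$ uniformly. Choosing first $N$ and then $h$ makes this final error uniformly as small as desired.

\emph{Step 2: the controller.} Let $\delta$ be the radius in \eqref{eq:objective} for the local controller. Keep the notation $Z=(w,z,\xi)$, and set $\nu=\|w\|+|\xi|$. After a cutoff outside a large ball, $\kappa$ and $g+\xi$ may be assumed bounded. Add an error level $\ell$ and a timer $c$:
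\begin{align*}
\dot\ell&=-\ell+\min\{\nu,\nu^2\},&
\dot c&=\chi_1(\ell)-(1-\chi_1(\ell))c,\\
\dot\xi&=(1-\gamma)g-\gamma\xi,&
U&=(1-\gamma)\kappa-\chi_2(\ell)\,k(c)\,\chi_3(\|w\|)\,P_N\big(S_D(\uref+w)-S_D\uref\big),
\end{align*}
where $\gamma=\chi_2(\ell)\chi_4(c)$. The functions $\chi_i$ are Lipschitz with values in $[0,1]$, and are chosen as follows.
\begin{itemize}
\item $\chi_1=1$ on $[\delta_1,R_1]$ and $\chi_1=0$ outside $(\delta_1/2,2R_1)$.
\item $\chi_2=0$ on $(-\infty,\delta_2]$ and $\chi_2=1$ on $[2\delta_2,\infty)$.
\item $\chi_3$ has compact support and equals $1$ on $[0,\operatorname{diam}\mathscr B]$.
\item $\chi_4$ is $T$-periodic, equals $1$ on $[0,T_1]$, and vanishes on $[T_1+1,T-1]$.
\end{itemize}
The function $k\ge0$ is Lipschitz and $T$-periodic. Within a period, it has unit mass and support in $[T_1-D-h,T_1-D]$. This controller is admissible. Its parameters will be fixed in the order $N,h,R_1,T_1,\delta_2,\delta_1,T$, with $\delta_1<\delta_2$.

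The quantities $U$ and $\dot\xi+\xi$ are bounded, and $\|U\|+|\dot\xi|\le C\nu$. These bounds do not depend on the parameters chosen after $h$. By \eqref{eq:dissipative}, $R_1$ can be fixed so that
\begin{equation}\label{eq:absorb}
\|Z(t)\|+|\ell(t)|\le Ce^{-t/2}\big(\|Z(0)\|+|\ell(0)|\big)+R_1/2 .
\end{equation}
By \eqref{eq:energy}, $\dot\nu\le C\nu+C\nu(t-D)$ for $t\ge D$. With $D_1=2D+1$, it follows that, for $t\ge D_1$,
\begin{equation}\label{eq:level}
\|Z(t)\|\le C\int_{t-D_1}^t\nu\le C\big(\sqrt J+J\big),\qquad
J:=\ell(t)-e^{-D_1}\ell(t-D_1)\le\ell(t)+e^{-t}|\ell(0)| .
\end{equation}

\emph{Step 3: convergence from bounded sets.} Let $\|Z(0)\|+|\ell(0)|\le\rho$, with $c(0)$ arbitrary. After a time $t_1(\rho)\ge D_1$, one has $\|Z\|+|\ell|\le R_1$ and $e^{-t}|\ell(0)|\le\delta_1$. Consider a later period during which $\dot c=1$, and use $c\in[0,T]$ as time. The parameters can be chosen so that $\|Z\|\le\delta$ at $c=T_1+1$. There are two cases.

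Suppose first that $\ell\ge2\delta_2$ throughout $[0,T_1]$. The only command in this window is then the pulse, and $\dot\xi=-\xi$. If $T_1$ is large, the delay line empties and $u$ enters $\mathscr B$ before the pulse is issued. Step 1 applies. At $c=T_1$, the delay line is again empty and $(w,\xi)$ is as small as desired. The growth during $[T_1,T_1+1]$ is bounded in terms of the local controller alone. This determines $N$, $h$, and then $T_1$.

Suppose instead that $\ell<2\delta_2$ somewhere in the window. At that time, \eqref{eq:level} gives $\|Z\|\le C\sqrt{\delta_2}$. The norm of $Z$ grows by a bounded factor until $c=T_1+1$, so a small $\delta_2$ suffices.

By local tracking, there is $\delta_3>0$ such that, from any state with $\|Z\|+|\ell|\le\delta_3$, the level stays below $\delta_2$. The local controller then acts alone, and $(Z,\ell)$ satisfies an estimate of the form \eqref{eq:objective}. Using \eqref{eq:level}, choose $\delta_1$ so that $\ell(t)\le\delta_1$ and $t\ge t_1$ imply $\|Z(t)\|+|\ell(t)|\le\delta_3$.

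This event occurs by time $t_1+2T$ if $T$ is large. Otherwise, the timer runs at unit speed through a full period. The local controller then acts alone on $[T_1+1,T-1]$, starting from $\|Z\|\le\delta$ and $\ell\le R_1$, and it brings $\ell$ below $\delta_1$. Consequently, for some $\omega_1\in(0,1/2]$,
\begin{equation}\label{eq:semiglobal}
\|Z(t)\|+|\ell(t)|\le C(\rho)e^{-\omega_1t}.
\end{equation}

\emph{Step 4: the global estimate.} Let $R=\|Z(0)\|+|\ell(0)|$. If $R\ge\delta_3$, use \eqref{eq:absorb} until time $2\log(1+R)$ and \eqref{eq:semiglobal} afterward. Together with the estimate for $R\le\delta_3$, this gives $\|Z(t)\|+|\ell(t)|\le CRe^{-\omega_1t}$ for all $R$.

The total time during which $\chi_1(\ell)>0$ is bounded independently of the data. Indeed, $\ell$ remains positive after the first such time. If $\chi_1(\ell)>0$ at a time at least $D_1$ later, then $J\le\ell\le2R_1$, so \eqref{eq:level} places $(Z,\ell)$ in a fixed ball. By \eqref{eq:semiglobal}, $\chi_1(\ell)$ then vanishes permanently after a fixed further time. Since $\chi_1(\ell)\le2|\ell|/\delta_1$,
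\[
|c(t)|\le Ce^{-t}|c(0)|+C\int_0^te^{-(t-s)}|\ell(s)|\,ds\le C\big(|c(0)|+R\big)e^{-\omega_1t}.\qedhere
\]
\end{proof}

\section{The Minimal Controller Order}\label{sec:lower}

At an equilibrium, the sampling mechanism of Lemma~\ref{lem:storage} is unavailable. A feedback can still circulate information through arbitrarily many stable modes, with arbitrarily large gains. The next estimate limits what can be achieved in this way.

\subsection{A Trace Estimate Independent of the Feedback}
For $\rho\in C_c^\infty(0,1)$, write $\tilde\rho(s)=\int e^{st}\rho(t)\,dt$. Integration by parts gives
\begin{equation}\label{eq:decay}
|\tilde\rho(s)|\le C\|\rho\|_{C^4}(1+|s|)^{-4},\qquad\Re s\le2 .
\end{equation}

\begin{proposition}\label{prop:trace}
Let $\Delta$ be entire on $\mathbb C^2$, and let $\lambda_k$ be the zeros of $\Delta_0=\Delta(\cdot,0)\not\equiv0$. Suppose that, for some $C_\Delta$ and $R_0\ge1$:
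\begin{enumerate}
\item[(i)] $\log|\Delta(s,z)|\le C_\Delta(1+|s|)^{1/4}$ for $|z|\le1$;
\item[(ii)] $\Delta/\Delta_0$ is bounded for $\Re s\ge C_\Delta$ and $|z|\le1$;
\item[(iii)] $F(s):=\Delta(s,e^{-s})\ne0$ for $\Re s>0$;
\item[(iv)] $\Re\lambda_k\le R_0/2$ for all $k$, and $\#\{k:|\lambda_k|\le R\}\le R^{0.29}$ for $R\ge R_0$.
\end{enumerate}
Then, with an absolute constant $C$,
\begin{equation}\label{eq:trace}
\Big|\sum_k\tilde\rho(\lambda_k)\Big|\le CR_0^2\|\rho\|_{C^4},\qquad\rho\in C_c^\infty(0,1).
\end{equation}
\end{proposition}

\begin{proof}
All constants denoted by $C$ in this proof are absolute. One may assume that $R_0$ exceeds a large absolute constant and that $|\Delta_0(R_0)|=1$. By Hadamard's theorem, $|\Delta_0(s)|=\prod_k|s-\lambda_k|/|R_0-\lambda_k|$. Since $|R_0-\lambda_k|\ge(R_0+|\lambda_k|)/3$, condition (iv) gives
\begin{equation}\label{eq:Delta0}
\log|\Delta_0(s)|\le C(R_0+|s|)^{0.29},\qquad|\Delta_0(x)|\ge1\quad\text{for real }x\ge R_0 .
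\end{equation}
The function $m_R(z)=\max_{|s|\le R}\log|\Delta(s,z)|$ is finite, continuous, and subharmonic for $|z|<1$. Let $T(R)$ be its mean on the circle $|z|=\exp(-R^{-0.01})$. The main step is the bound
\begin{equation}\label{eq:claim}
T(R)\le R^{0.3},\qquad R\ge R_0 .
\end{equation}
It holds for large $R$ by (i). By descent, it suffices to prove it at a radius $R_*\ge R_0$, assuming it at all radii at least $8R_*$. Set $\sigma=R_*^{-0.01}$.

\emph{Step 1: normalization.} Fix $R\ge R_*$, and set $\delta=R^{-0.01}$ and $\delta'=(8R)^{-0.01}$. Then $\sigma-\delta'\ge\delta/C$. Let $h$ be holomorphic for $|z|<e^{-\delta'}$, with $\Re h$ the Poisson integral of $m_{8R}$. The function $\Delta_1=\Delta e^{-h(z)}$ is bounded by $1$ for $|s|\le8R$, and $0\le\Re h(0)\le(8R)^{0.3}$. By (iii),
\[
W(s)=-\log|\Delta_1(s,e^{-s})|
\]
is nonnegative and harmonic in $\{\Re s>\delta',\ |s|<8R\}$. The Schwarz lemma gives $|\Delta_1(s,e^{-s})-\Delta_1(s,0)|\le6e^{-\Re s}$. Combining this with \eqref{eq:Delta0} and the mean value property of $h$ yields
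\begin{equation}\label{eq:center}
W(R)\le CR^{0.3},\qquad\frac1{2\pi}\int_{-\pi}^\pi\log|F(\sigma+R+iy)|\,dy\le CR^{0.29}.
\end{equation}

\emph{Step 2: zeros near a lattice.} Fix $z$ with $|z|=e^{-\sigma}$. The set $\mathscr L_z=\{s:e^{-s}=z\}$ has spacing $2\pi$ on the line $\Re s=\sigma$, and $W=-\log|\Delta_1(\cdot,z)|$ on it. Let $\zeta_j$ be the zeros of $\Delta(\cdot,z)$, and set
\[
b(s)=\sum_j\log^+\frac1{|s-\zeta_j|},\qquad d=R^{0.31}.
\]
In the rectangle $[\sigma,2R]\times[-2R,2R]$, harmonic measure at the point $R$ has density at least $1/(CR)$ on the middle half of the left side. Hence $\int_{-R}^RW(\sigma+iy)\,dy\le CR^{1.3}$. Harnack's inequality on discs of radius $\delta/C$ then provides $s_*\in\mathscr L_z$ with $|s_*|\le2R$ and $W(s_*)\le Cd$.

In $|s|<8R$, the function $-\log|\Delta_1(\cdot,z)|$ is the sum of a nonnegative harmonic function and the Green functions with poles at the zeros. Each pole with $|\zeta_j|\le4R$ contributes at least $1/C$ at $s_*$. Therefore
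\begin{equation}\label{eq:count}
\#\{j:|\zeta_j|\le4R\}\le CR^{0.31}.
\end{equation}
For $|s|\le3R$, the Green functions of these poles equal $\log(R/|s-\zeta_j|)+O(1)$ and are at least $\log^+(1/|s-\zeta_j|)$. The remaining terms total at most $Cd$, by Harnack's inequality. Thus
\[
b(s)\le W(s)\le b(s)+Cd\log R,\qquad s\in\mathscr L_z,\quad|s|\le3R .
\]

By \eqref{eq:count}, at most $Cd$ of these lattice points have $b>0$. Each lattice point $s$ with $|s|\le2R$ is therefore within distance $Cd$ of a lattice point $s'$ with $W(s')\le Cd\log R$. Apply Harnack's inequality from $s$ to $s+d$, then to $s'+d$, and then to $s'$. The first and last moves each cost a factor $Cd/\delta$, and the middle move costs $C$. It follows that
\begin{equation}\label{eq:coincidence}
\sum_{s\in\mathscr L_z,\ |s|\le2R}b(s)\le Cd^4\delta^{-2}\log R\le CR^{1.27}.
\end{equation}
Estimates \eqref{eq:center}--\eqref{eq:coincidence} hold for every $R\ge R_*$.

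\emph{Step 3: Poisson means.} For $t\ge R_*$, set
\[
\mathsf p_t(y)=\frac{t}{\pi(t^2+y^2)},\qquad I_t(z)=\int_{\mathbb R}\mathsf p_t(y)\log|\Delta(iy,z)|\,dy .
\]
Let $s(y)$ be a point of $\mathscr L_z$ nearest to $iy$, so that $|s(y)-iy|\le5$. The Hadamard product of $\Delta(\cdot,z)$ gives
\[
\log|\Delta(iy,z)|-\log|F(s(y))|\le\sum_j\log\Big(1+\frac5{|s(y)-\zeta_j|}\Big)\le b(s(y))+\sum_j\frac{C}{1+|iy-\zeta_j|}.
\]
A dyadic summation of \eqref{eq:coincidence} gives $\int\mathsf p_t(y)b(s(y))\,dy\le Ct^{0.27}$. Also,
\[
\int\frac{\mathsf p_t(y)\,dy}{1+|iy-\zeta|}\le\frac{C\log(t+|\zeta|)}{t+|\zeta|},
\]
and the sum of these bounds over the zeros is at most $C$, by \eqref{eq:count}.

By (i), $\log|F|$ has a harmonic majorant in $\Re s>0$ that is a multiple of $\Re(1+s)^{1/4}$. By (ii) and \eqref{eq:Delta0}, it is bounded below for large real $s$. The Herglotz representation therefore has no linear term, and $\log|F|$ is the Poisson integral of its values on $\Re s=\sigma$. As $z$ runs over its circle, $\Im s(y)-y$ is uniformly distributed on $[-\pi,\pi]$. Using \eqref{eq:center} with $R=t$, one obtains
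\begin{equation}\label{eq:poisson}
\operatorname*{mean}_{|z|=e^{-\sigma}}I_t(z)\le\frac1{2\pi}\int_{-\pi}^\pi\log|F(\sigma+t+iy)|\,dy+Ct^{0.27}\le Ct^{0.29}.
\end{equation}

For every $\zeta\in\mathbb C$, Poisson's formula gives
\[
\int\mathsf p_t(y)\log|iy-\zeta|\,dy\ge\tfrac12\log(t^2+|\zeta|^2),\qquad
\int\mathsf p_{R_*}(t)\,\tfrac12\log(t^2+|\zeta|^2)\,dt=\log(R_*+|\zeta|).
\]
Applying these relations to each factor of the Hadamard product shows that
\[
m_{R_*}(z)\le\int_{\mathbb R}\mathsf p_{R_*}(t)\,I_{\max\{|t|,R_*\}}(z)\,dt .
\]
By \eqref{eq:poisson}, $T(R_*)\le CR_*^{0.29}\le R_*^{0.3}$. This proves \eqref{eq:claim}.

\emph{Step 4: the trace.} Let $\mathsf H_R$ be the Poisson integral of $m_R$ from the circle $|z|=e^{-1/2}$. For $R\ge R_0$, the function $\mathsf H_R-\mathsf H_{R_0}$ is nonnegative, and $0\le\mathsf H_R(0)\le R^{0.3}$ by \eqref{eq:claim}. Take $h$ holomorphic with $h(0)=0$ and $\Re h=\mathsf H_{R_0}-\mathsf H_{R_0}(0)$. Harnack's inequality gives
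\[
\log|\Delta(s,z)e^{-h(z)}|\le C(R_0+|s|)^{0.3},\qquad s\in\mathbb C,\quad|z|\le e^{-1}.
\]
Set $F_1(s)=F(s)e^{-h(e^{-s})}$. The harmonic function $C\Re(R_0+s)^{0.3}-\log|F_1(s)|$ is nonnegative for $\Re s>1$. By the Schwarz lemma, as in Step 1, its value at $R_0$ is at most $CR_0^{0.3}$. Harnack's inequality and the gradient estimate in this half-plane yield
\begin{equation}\label{eq:logder}
|F_1'(s)/F_1(s)|\le CR_0^2|s|^2,\qquad\Re s\ge2 .
\end{equation}

By (ii), $F_1/\Delta_0=1+O(e^{-\Re s})$ as $\Re s\to\infty$, uniformly in $\Im s$. Hence $F_1'/F_1=\sum_k(s-\lambda_k)^{-1}+O(e^{-\Re s})$, where the implied constants may depend on $\Delta$. The integral
\[
\frac1{2\pi i}\int_{\Re s=x}\tilde\rho(s)\frac{F_1'(s)}{F_1(s)}\,ds
\]
is independent of $x\ge2$. For large $x$, the $k$th pole term contributes $\tilde\rho(\lambda_k)$. The remainder tends to zero as $x\to\infty$, because $\rho$ has compact support in $(0,1)$. The integral thus equals $\sum_k\tilde\rho(\lambda_k)$. Evaluating it at $x=2$ and using \eqref{eq:decay} and \eqref{eq:logder} proves \eqref{eq:trace}.
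\end{proof}

\subsection{Lower Bound at an Unstable Equilibrium}
Tur\'an's second main theorem \cite[Chapter~5]{montgomery} is used in the following form. If $1=|z_1|\ge\dots\ge|z_n|$ and $b_1,\dots,b_n\in\mathbb C$, then
\begin{equation}\label{eq:turan}
\max_{n+1\le\nu\le2n}\Big|\sum_{j=1}^nb_jz_j^\nu\Big|\ge2(16e)^{-n}\min_{1\le j\le n}|b_1+\dots+b_j| ,
\end{equation}
where $\nu$ runs over the integers.

\begin{proposition}\label{prop:lower}
Let $\phi\in\K$ be a linearly unstable equilibrium. There is $D_0$, depending only on $L$ and $\phi$, such that $r_{\rm loc}(D,\K)\ge\alpha(\phi)D/50$ for all $D\ge D_0$.
\end{proposition}

\begin{proof}
Let a controller of order $r$ achieve local tracking, with $D\ge1$. Using its derivatives at $(\phi,0,0)$, define on $H\times\mathbb R^r$
\[
\mathbf A=\begin{pmatrix}\mathcal A+\mathcal L(\phi)&0\\ g_w&g_\xi\end{pmatrix},\qquad
\mathbf K=\begin{pmatrix}\kappa_w&\kappa_\xi\\0&0\end{pmatrix}.
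\]
By Lemma~\ref{lem:linearization}, $s-\mathbf A-e^{-sD}\mathbf K$ is injective for $\Re s>0$. Let $\Lambda+iy_0$ be an eigenvalue of $D\mathbf A$ with maximal real part. Then $\Lambda\ge\alpha(\phi)D$. Set $\mathbf A_1=D\mathbf A-iy_0$ and $\mathbf K_1=De^{-iy_0}\mathbf K$. For $s_0$ in the resolvent set of $\mathbf A_1$, define the Fredholm determinant
\[
\Delta(s,z)=\det\big((s-\mathbf A_1-z\mathbf K_1)(s_0-\mathbf A_1)^{-1}\big).
\]

The resolvent maps into $H^4_{\rm per}\times\mathbb R^r$, so its singular values are $O(k^{-4})$. The singular value bound $|\det(I+B)|\le\prod_k(1+s_k(B))$ \cite[Chapter~3]{simon} gives condition (i) of Proposition~\ref{prop:trace}. Since $\mathbf A_1$ generates an analytic semigroup, $(s-\mathbf A_1)^{-1}$ is bounded in trace norm on a right half-plane. The identity $\Delta/\Delta_0=\det(I-z\mathbf K_1(s-\mathbf A_1)^{-1})$ then gives (ii). Injectivity gives (iii).

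The zeros $\lambda_k$ of $\Delta_0$ are the eigenvalues of $\mathbf A_1$. By Proposition~\ref{prop:decoupling}, $\mathcal A+\mathcal L(\phi)$ has at most $C(1+x)^{1/4}$ eigenvalues with real part at least $-x$. Thus $\#\{|\lambda_k|\le R\}\le CR^{1/4}+r$ for $R\ge1$, with $C$ independent of $D$ and of the controller.

Suppose that $r\le\Lambda/50$. For large $\Lambda$, condition (iv) holds with $R_0=\Lambda^4$. Let $\lambda_1=\Lambda,\lambda_2,\dots,\lambda_n$ be the zeros with positive real part, ordered by nonincreasing real part. Then $n\le r+C$. The other zeros contribute at most $CR_0\|\rho\|_{C^4}$ to \eqref{eq:trace}, by \eqref{eq:decay}. Hence
\begin{equation}\label{eq:finite}
\Big|\sum_{j\le n}\tilde\rho(\lambda_j)\Big|\le C\Lambda^8\|\rho\|_{C^4}.
\end{equation}

Fix an even function $k\in C_c^\infty(-1,1)$ that is nonnegative, has unit mass, and has nonnegative Fourier transform. Set
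\[
h=\frac{e^{-4n}}{2n\Lambda},\qquad z_j=\exp\frac{\lambda_j-\Lambda}{2n+1},\qquad b_j=\int k(t)e^{iht\Im\lambda_j}\,dt .
\]
Then $b_1=1$ and $b_j\ge0$. Since $16e<e^4$, \eqref{eq:turan} gives $\nu\in[n+1,2n]$ with $|\sum_jb_jz_j^\nu|\ge2e^{-4n}$. Put $t_*=\nu/(2n+1)>1/2$ and $\rho(t)=h^{-1}k((t-t_*)/h)$. This function is supported in $(0,1)$, and
\[
\tilde\rho(\lambda_j)=e^{\Lambda t_*}z_j^\nu(b_j+\epsilon_j),\qquad|\epsilon_j|\le e^{h\Lambda}-1\le e^{-4n}/n .
\]
The left side of \eqref{eq:finite} is therefore at least $e^{\Lambda/2-4n}$, while $\|\rho\|_{C^4}\le Ch^{-5}$. Taking logarithms gives
\[
\tfrac12\Lambda\le24n+C\log\Lambda\le\tfrac{24}{50}\Lambda+C\log\Lambda .
\]
This is impossible for large $\Lambda$. Thus $r>\Lambda/50\ge\alpha(\phi)D/50$ when $D$ is large.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}[Minimal order]\label{thm:main}
Let $L>0$, let $\K$ be a reference family, and consider controllers of the class \eqref{eq:controller}. For every $D>0$,
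\[
r_{\rm loc}(D,\K)\le r_{\rm glob}(D,\K)\le r_{\rm loc}(D,\K)+2\le C_L(1+D),
\]
where $C_L$ depends only on $L$. Exactly one of the following alternatives holds.
\begin{enumerate}
\item[(a)] The family contains no linearly unstable equilibrium. Then, for every $D>0$,
\[
r_{\rm loc}(D,\K)=0,\qquad r_{\rm glob}(D,\K)\le2 .
\]
\item[(b)] The family contains a linearly unstable equilibrium $\phi$. Then, for all sufficiently large $D$,
\[
\frac{\alpha(\phi)}{50}\,D\le r_{\rm loc}(D,\K)\le r_{\rm glob}(D,\K)\le C_L(1+D).
\]
\end{enumerate}
The upper bounds $0$, $2$, and $C_L(1+D)$ are achieved with finitely many Fourier actuators, whose number may depend on $D$ and $\K$. The lower bound holds for arbitrary $H$-valued inputs. If $L>2\pi$, the full attractor falls under alternative (b).
\end{theorem}

\begin{proof}
The first chain of inequalities follows from Propositions~\ref{prop:upper} and~\ref{prop:global}. Alternative (a) follows from Propositions~\ref{prop:static} and~\ref{prop:global}, and alternative (b) from Proposition~\ref{prop:lower}. For $L>2\pi$, the equilibrium $0\in\mathscr A$ satisfies $\alpha(0)\ge q_1^2-q_1^4>0$.
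\end{proof}

\begin{remark}
Alternative (a) places no restriction on Lyapunov exponents or entropy. It covers every nonstationary periodic orbit, even when its period is much shorter than $D$. It also covers every chaotic compact invariant set without equilibria, such as the one generated by the symbolic dynamics established in \cite{wilczak} for a particular value of $L$.
\end{remark}

\begin{remark}
The lower bound relies on the definition of the controller class. It does not apply to laws with an external clock or to laws that are not differentiable at zero error. In alternative (a), the gain is obtained by a density argument, and no bound is claimed for its size or for the number of actuators.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For time-invariant controllers that are locally Lipschitz and differentiable at zero error, the memory needed to compensate a long input delay in KS tracking is governed by the unstable equilibria of the reference family. Without them, a static gain gives local tracking and two states give global tracking, for every delay. With them, the minimal order grows linearly with the delay, and additional actuators cannot remove this growth. The exact leading constant, the necessity of the two extra states, and the trade-off between controller order and sensitivity to measurement noise remain open.

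\end{document}
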